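# A short proof that variable memory Markov chains can be learned through noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angluin and Csűrös proved that a probabilistic finite suffix automaton can be learned in relative entropy from output that has crossed a known memoryless channel. Their argument is a reduction to the noiseless algorithm of Ron, Singer and Tishby, and it depends on the correctness theorem for that algorithm. We give a direct proof whose only outside ingredients are Hoeffding's inequality and the log sum inequality.

Our learner splits a string only when the data certify that it is not a state of the target. The hypothesis is therefore a coarsening of the target, and one inequality bounds the loss on every transition. The same argument lowers the sample bound by a factor of order $\ell^6\epsilon^{-4}$, where $\ell$ is the memory length and $\epsilon$ the accuracy. It also covers channels that are known only approximately.

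## 1 Introduction

In text and in biological sequences, the amount of history needed to predict the next symbol varies from place to place. Probabilistic finite suffix automata (PFSA) model this by using strings of different lengths as states. Ron, Singer and Tishby [9] showed how to learn them efficiently from clean data.

Angluin and Csűrös [1] treated data corrupted by a known memoryless channel. Their main theorem [1, Theorems 3.4 and 3.6] concerns a target with at most $n$ states, memory length $\ell$ and $m$ symbols. It says that

$$N=O\Big(\Lambda\, n^2\ell^7m^2\epsilon^{-6}\log^2\frac{\ell m}{\epsilon}\,\log\frac m\delta\Big)\tag{1}$$

noisy strings suffice to find, with probability $1-\delta$, a hypothesis whose relative entropy per symbol is below $\epsilon$. The hypothesis has fewer than $m$ times as many states as the target, and the running time is $O(N^2\ell^2)$. The factor $\Lambda$ depends on the channel and is exponential in $\ell$.

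Theirs is the only proof known to us. It inverts the channel, converts estimates of string probabilities into estimates of conditional probabilities, and tunes four parameters so that the analysis in [9] applies. The bounds on the size and the error of the hypothesis are imported from [9].

We prove the whole theorem, including the part imported from [9], using a different learner. The learner of [9] compares the predictions of a string with those of its suffixes. Ours keeps, for each symbol, the largest lower confidence bound among all extensions of the string. If these bounds add up to noticeably more than 1, the string cannot be a state and is split. Otherwise the bounds themselves, normalized, serve as the prediction. Relative entropy is large only where the hypothesis assigns too little probability, so lower bounds are all that the analysis needs.

Several ingredients come from earlier work. The estimator is that of [1]. Viewing it as an average of bounded products, and listing frequent strings by extending and pruning, are standard in population recovery [4, 5]. Growing suffixes, discarding rare strings and putting a floor under the probabilities are all in [9]. Belloni and Oliveira [2] and Gallo and Leonardi [6] use confidence bounds to select a subtree of the true context tree from a clean trajectory. The closest precedent is the top-down compatibility test of [6], of which our test (II.a) is a one-sided form. Refining a tree until it has a transition function is known as FSM closure or perfect-memory closure [8, 10]. Our contribution is to use the quantities in the test as the predictions, and to obtain from this a short, complete proof of the theorem.

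Section 2 fixes the model. Section 3 contains the proof. Section 4 extends it to an imperfectly known channel.

## 2 Suffix automata

### 2.1 Measuring the error

Let $\Sigma$ be an alphabet of size $m\ge2$. For a machine $M$ that emits an infinite random string, $\mu_M(x)$ is the probability that the output begins with $x$. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

**Definition 2.1** *A hypothesis $H$ is $\epsilon$-good for $M$ if, for every $k\ge1$,*

$$D_k[\,\mu_M\,\|\,\mu_H\,]=\sum_{x\in\Sigma^k}\mu_M(x)\log\frac{\mu_M(x)}{\mu_H(x)}<k\epsilon .$$

We use two standard inequalities.

- *Hoeffding's inequality* [7]. The average of $N$ independent variables with values in $[-B,B]$ differs from its mean by $t$ or more with probability at most $2\exp(-Nt^2/(2B^2))$.
- *The log sum inequality* [3]. If $a_i\ge0$ and $b_i>0$ have sums $a$ and $b$, then $a\ln(a/b)\le\sum_i a_i\ln(a_i/b_i)$, where $0\ln0=0$.

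### 2.2 The class of targets

We say that $w$ *ends in* $s$ if $s$ is a suffix of $w$, possibly empty or equal to $w$. A set is *suffix-free* if no member ends in another. A string ends in at most one member of such a set.

**Definition 2.2** *An $\ell$-PFSA is a tuple $M=\langle Q,\Sigma,\tau,\gamma,\pi\rangle$. The state set $Q\subseteq\Sigma^{\le\ell}$ is suffix-free. For all $q\in Q$ and $\sigma\in\Sigma$, the string $q\sigma$ ends in the state $\tau(q,\sigma)$. The machine draws $q_0$ from the distribution $\pi$. At step $i\geq1$ it emits a symbol $X_i$ drawn from the distribution $\gamma(q_{i-1},\cdot)$ and moves to $q_i=\tau(q_{i-1},X_i)$.*

As in [9], whose framework [1] adopts, the target is *stationary*: every $q_i$ has distribution $\pi$. This is not required of the hypothesis. We assume neither mixing nor positivity of the transition probabilities.

REMARK. Stationarity is not restated in [1], but the theorem is false without it. Take $\ell=1$, $Q=\Sigma=\{a,b,c\}$ and $q_0=a$. The deterministic machines with outputs $bcabca\cdots$ and $bccc\cdots$ have the same prefix of length $\ell+1$, which is all that the learner sees. A hypothesis that is $1/3$-good for both would give each of $bca$ and $bcc$ probability above $1/2$. □

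Write $p(w)=\mu_M(w)$ for the target $M$.

**Lemma 2.1**

*(a) Every $x\in\Sigma^\ell$ ends in exactly one state, and $q_\ell$ is the state in which $X_1\cdots X_\ell$ ends.*

*(b) For $q\in Q$ we have $p(q)=\pi(q)$. If $w\in\Sigma^{\le\ell}$ ends in $q$, then $p(w\sigma)=p(w)\gamma(q,\sigma)$.*

PROOF. Follow $\tau$ along $x$ from any state $q_0$. By induction, the state reached is a suffix of $q_0x$. Its length is at most $\ell$, so it is a suffix of $x$. This gives (a).

By stationarity, $p(w)$ is the probability that $X_1\cdots X_\ell$ ends in $w$, and $p(w\sigma)$ is the probability that in addition $X_{\ell+1}=\sigma$. Now (b) follows from (a). ∎

**Notation**

- $m\ge2$: the alphabet size
- $\ell\ge1$ and $n\ge|Q|$: known bounds on the memory length and the number of states
- $0<\epsilon\le1$ and $0<\delta<1$: the accuracy and the failure probability
- $\lambda$ and $\eta$: a probability floor and an estimation tolerance, defined by

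$$\lambda=\frac{\epsilon}{4m},\qquad \eta=\frac{\lambda}{4n\ln(e/\lambda)}.\tag{2}$$

## 3 Learning through a known channel

### 3.1 The channel

The channel is an $m\times m$ stochastic matrix $\mathbf C$. Independently at each position, it turns the symbol $a$ into $b$ with probability $\mathbf C(a,b)$. The sample consists of $N$ independent copies of $Y=Y_1\cdots Y_{\ell+1}$, the corrupted version of $X=X_1\cdots X_{\ell+1}$.

In this section $\mathbf C$ is invertible and the learner knows $\mathbf K=\mathbf C^{-1}$. Let $\kappa$ be the largest absolute value of an entry of $\mathbf K$. Since $\sum_b\mathbf C(a,b)\mathbf K(b,a)=1$, we have $\kappa\ge1$.

### 3.2 Estimating the clean probabilities

For $w\in\Sigma^{\le\ell+1}$, let $\hat p(w)$ be the sample average of

$$f_w(Y)=\prod_{i=1}^{|w|}\mathbf K(Y_i,w_i).$$

**Definition 3.1** *A sample is accurate if $|\hat p(w)-p(w)|<\eta$ for all $w\in\Sigma^{\le\ell+1}$.*

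**Lemma 3.1** *The sample is accurate with probability at least $1-\delta$ provided that*

$$N\ge N_0=\frac{2\kappa^{2(\ell+1)}}{\eta^2}\ln\frac{2m^{\ell+2}}{\delta}.\tag{3}$$

PROOF. The $Y_i$ are independent given $X$, so

$$\mathbb E[f_w(Y)\mid X]=\prod_{i=1}^{|w|}(\mathbf{CK})(X_i,w_i).\tag{4}$$

Since $\mathbf{CK}=\mathbf I$, this is the indicator that $X$ begins with $w$. Thus $f_w(Y)$ has mean $p(w)$, and $|f_w|\le\kappa^{\ell+1}$. Apply Hoeffding's inequality and a union bound over the fewer than $m^{\ell+2}$ strings $w$. ∎

### 3.3 The algorithm

Estimates are computed only when they are needed.

**(I)** List the set $W$ of strings $w\in\Sigma^{\le\ell}$ such that $\hat p(u)\ge2\eta$ for every prefix $u$ of $w$, including $w$ itself. Do this by starting from the empty string and extending listed strings one symbol at a time. For a string $s$, let

$$r(s,\sigma)=\max\left(\{\lambda\}\cup\left\{\frac{\hat p(w\sigma)-\eta}{\hat p(w)+\eta}\;:\;w\in W,\ w\text{ ends in }s\right\}\right).$$

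**(II)** Let $S$ consist of the empty string. As long as some $s\in S$ satisfies one of the following conditions, *split* it, that is, replace it by the $m$ strings $\sigma s$ with $\sigma\in\Sigma$.

- **(II.a)** $\sum_\sigma r(s,\sigma)>1+m\lambda$.
- **(II.b)** For some $\sigma$, the string $s\sigma$ ends in no member of $S$.

**(III)** Output $H=\langle S,\Sigma,\tau',\gamma',\pi'\rangle$, where $\tau'(s,\sigma)$ is the member of $S$ in which $s\sigma$ ends, and

$$\gamma'(s,\sigma)=\frac{r(s,\sigma)}{\sum_{a\in\Sigma}r(s,a)},\qquad \pi'(s)=\frac{\hat p(s)+\eta}{\sum_{t\in S}(\hat p(t)+\eta)}.$$

**Lemma 3.2** *On an accurate sample, Step (II) makes fewer than $n$ splits, and $H$ is an $\ell$-PFSA with $|S|\le|Q|$. Every $q\in Q$ ends in a unique member $\phi(q)$ of $S$.*

PROOF. Splitting keeps $S$ suffix-free. We claim that at all times every $q\in Q$ ends in some $\phi(q)\in S$. This is true initially. While it is true, no $s\in S\cap Q$ can be split:

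- Condition (II.a) fails. If $w\in W$ ends in $s$, then Lemma 2.1(b) gives
$$\hat p(w\sigma)-\eta\le p(w)\gamma(s,\sigma)\le(\hat p(w)+\eta)\,\gamma(s,\sigma).$$
Hence $r(s,\sigma)\le\gamma(s,\sigma)+\lambda$ for every $\sigma$.
- Condition (II.b) fails, because $s\sigma$ ends in $\tau(s,\sigma)$ and hence in $\phi(\tau(s,\sigma))$.

So when $s$ is split, every $q\in Q$ that ends in $s$ is longer than $s$, and it ends in one of the new strings $\sigma s$. This proves the claim.

The map $\phi$ is always onto. Indeed, given $s\in S$, take a string of length at least $\ell$ that ends in $s$. By Lemma 2.1(a) it ends in some $q\in Q$, hence in $\phi(q)$, and so $s=\phi(q)$.

Therefore $|S|\le|Q|$ and $S\subseteq\Sigma^{\le\ell}$ throughout. Each split enlarges $S$, so there are fewer than $n$ splits. At the end (II.b) fails for every $s$, so $\tau'$ is well defined. ∎

### 3.4 The error of the hypothesis

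**Lemma 3.3** *On an accurate sample, for all $q\in Q$ and $\sigma\in\Sigma$,*

$$\pi(q)\,\gamma(q,\sigma)\ln\frac{\gamma(q,\sigma)}{r(\phi(q),\sigma)}\le\frac\lambda n .$$

**Theorem 3.1** *On an accurate sample, $H$ is $\epsilon$-good.*

PROOF OF THEOREM 3.1. At the end of Step (II) condition (II.a) fails everywhere, so $\gamma'\ge r/(1+m\lambda)$. Summing Lemma 3.3 over the at most $nm$ pairs $(q,\sigma)$ gives

$$L:=\sum_{q,\sigma}\pi(q)\gamma(q,\sigma)\ln\frac{\gamma(q,\sigma)}{\gamma'(\phi(q),\sigma)}\le m\lambda+\ln(1+m\lambda)\le\frac\epsilon2 .$$

Write $\mu_M(x\mid q)$ and $\mu_H(x\mid s)$ for the prefix probabilities from a given starting state. For $s\in S$, the string $X_1\cdots X_\ell$ ends in $s$ exactly when $\phi(q_\ell)=s$. Hence $p(s)=\sum_{q:\phi(q)=s}\pi(q)$. These numbers add up to 1, so accuracy gives $\pi'(s)\ge p(s)/(1+2n\eta)$. It follows that

$$\mu_H(x)\ge\frac1{1+2n\eta}\sum_q\pi(q)\,\mu_H(x\mid\phi(q)),\qquad\text{while}\qquad \mu_M(x)=\sum_q\pi(q)\,\mu_M(x\mid q).$$

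Apply the log sum inequality over the states with $\pi(q)>0$, and then sum over $x\in\Sigma^k$. With the expectation taken over a run of $M$, we get

$$(\ln2)\,D_k[\,\mu_M\,\|\,\mu_H\,]\le2n\eta+\mathbb E\ln\frac{\mu_M(X_1\cdots X_k\mid q_0)}{\mu_H(X_1\cdots X_k\mid\phi(q_0))}.$$

We have $\tau'(\phi(q),\sigma)=\phi(\tau(q,\sigma))$, since both are members of $S$ in which $q\sigma$ ends. So $H$, started at $\phi(q_0)$ and following $X_1X_2\cdots$, passes through $\phi(q_1),\phi(q_2),\dots$. The last expectation is therefore

$$\sum_{i=1}^k\mathbb E\ln\frac{\gamma(q_{i-1},X_i)}{\gamma'(\phi(q_{i-1}),X_i)}=kL,$$

by stationarity. Finally, $2n\eta\le\lambda/2\le\epsilon/16$, and $\epsilon/16+k\epsilon/2<k\epsilon\ln2$ for every $k\ge1$. ∎

PROOF OF LEMMA 3.3. Abbreviate $\gamma=\gamma(q,\sigma)$ and $r=r(\phi(q),\sigma)$. If $\gamma\le r$, the left side is at most 0. So assume $\lambda\le r<\gamma\le1$. We first show that

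$$\pi(q)(\gamma-r)\le4\eta.\tag{5}$$

If $q\notin W$, then some prefix $u$ of $q$ has $\hat p(u)<2\eta$, and $\pi(q)=p(q)\le p(u)<3\eta$. If $q\in W$, then $q$ takes part in the maximum that defines $r$, and

$$\pi(q)\gamma-2\eta\le\hat p(q\sigma)-\eta\le r\,(\hat p(q)+\eta)\le\pi(q)\,r+2\eta .$$

This proves (5). Next, using $\gamma/r\le1/\lambda$ and $\ln t\le t-1$,

$$\gamma\ln\frac\gamma r=(\gamma-r)\ln\frac\gamma r+r\ln\frac\gamma r\le(\gamma-r)\Big(\ln\frac1\lambda+1\Big).$$

Multiply by $\pi(q)$ and use (5). The result is at most $4\eta\ln(e/\lambda)=\lambda/n$. ∎

### 3.5 Sample size and running time

We can now state the main theorem. Time is counted in arithmetic operations and comparisons.

**Theorem 3.2** *Let $M$ be a stationary $\ell$-PFSA with at most $n$ states, observed through a known invertible memoryless channel. Suppose that the sample has size $N\ge N_0$, where by (2) and (3)*

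$$N_0=O\Big(\kappa^{2(\ell+1)}\,n^2\ell\, m^2\epsilon^{-2}\log^2\frac m\epsilon\,\log\frac m\delta\Big).$$

*With probability at least $1-\delta$, the algorithm outputs an $\epsilon$-good $\ell$-PFSA with no more states than $M$. Its running time is $O(Nm\ell^2/\eta)$, which is $O(N^2\ell^2)$.*

PROOF. By Lemmas 3.1 and 3.2 and Theorem 3.1, only the time bound remains. Note that $n,m\le1/\eta\le\sqrt N$.

On an accurate sample every $w\in W$ has $p(w)>\eta$, so $W$ has at most $1/\eta$ members of each length. The algorithm therefore needs $O(m\ell/\eta)$ estimates, each costing $O(N\ell)$.

Step (II) takes at most $n$ passes. A pass scans $W$ and $S$ once for each of at most $nm$ pairs $(s,\sigma)$, and each scan costs $O(\ell^2/\eta)$. The total is $O(n^2m\ell^2/\eta)$, which is within the bound. The rest of Step (III) costs no more than one pass.

On an inaccurate sample, the algorithm may give up as soon as it exceeds this time budget or meets a value $\hat p(w)+\eta\le0$. ∎

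### 3.6 The symmetric channel and the general channel

Theorem 3.2 contains both forms of (1).

For a general channel, [1, Theorem 3.6] has $\Lambda=\zeta^{2(\ell+1)}$, where $\zeta$ is the largest absolute column sum of $\mathbf C^{-1}$. Clearly $\kappa\le\zeta$.

The symmetric channel with rate $0\le\nu<1-1/m$ is $\mathbf C=\mathbf I+\nu\mathbf G$, where $\mathbf G$ has $-1$ on the diagonal and $1/(m-1)$ elsewhere. Put $c=m/(m-1)$. Then $\mathbf G^2=-c\,\mathbf G$, so for every $t$

$$(\mathbf I+\nu\mathbf G)(\mathbf I-t\mathbf G)=\mathbf I+(\nu-t+c\nu t)\,\mathbf G.\tag{6}$$

Hence $\mathbf K=\mathbf I-\theta\mathbf G$ with $\theta=\nu/(1-c\nu)$, and $\kappa=1+\theta$. Our factor $\kappa^{2(\ell+1)}$ is thus at most the factor $\Lambda=(1+\theta)^{2(\ell+2)}$ of [1, Theorem 3.4].

## 4 Learning through an approximately known channel

The channel entered the proof only through Lemma 3.1. An approximate inverse therefore suffices.

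**Theorem 4.1** *Let the algorithm use any matrix $\mathbf K$ whose entries have absolute value at most $\kappa$, where $\kappa\ge1$. Suppose that all entries of $\mathbf{CK}-\mathbf I$ have absolute value at most $\rho=\eta/(4(\ell+1))$. Then the conclusions of Theorem 3.2 hold for $N\ge4N_0$.*

PROOF. Write $\mathbf{CK}=\mathbf I+(\mathbf{CK}-\mathbf I)$ and expand the product in (4). It differs from the indicator that $X$ begins with $w$ by at most

$$(1+\rho)^{\ell+1}-1\le e^{\eta/4}-1\le\eta/2 .$$

So the mean of $\hat p(w)$ is within $\eta/2$ of $p(w)$. Hoeffding's inequality with $t=\eta/2$ and the same union bound show that the sample is accurate with probability at least $1-\delta$. The rest of Section 3 applies unchanged. ∎

**Corollary 4.1** *For the symmetric channel with rate $\nu$, suppose that the learner has a guess $0\le\tilde\nu<1-1/m$, and let $\tilde\theta=\tilde\nu/(1-c\tilde\nu)$. If*

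$$|\nu-\tilde\nu|\le\frac{\eta}{8(\ell+1)(1+\tilde\theta)},\tag{7}$$

*then Theorem 4.1 applies with $\mathbf K=\mathbf I-\tilde\theta\mathbf G$ and $\kappa=1+\tilde\theta$. Condition (7) holds under the assumptions of [1, Theorem 5.2].*

The calculation is in the Appendix.

REMARK. For a fixed positive noise rate, the error allowed in [1, Theorem 5.2] is exponentially small in $\ell$. The error allowed by (7) is inverse polynomial in $\ell$, $n$, $m$ and $1/\epsilon$. □

## 5 Conclusion

The theorem of Angluin and Csűrös follows from three facts:

- each clean string probability is the mean of a bounded function of the noisy string (Lemma 3.1);
- a test based on lower confidence bounds never splits a true state (Lemma 3.2);
- the same lower bounds, used as predictions, lose at most $\lambda/n$ on each transition of the target (Lemma 3.3).

We have not tried to optimize the sample size, and two questions remain.

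- Can the factor $n^2m^2\epsilon^{-2}$ be reduced without lengthening the proof?
- How much of the exponential dependence on $\ell$ is necessary when $n$ is small?

## Appendix: the calculation for an estimated noise rate

PROOF OF COROLLARY 4.1. Since $\tilde\theta=\tilde\nu(1+c\tilde\theta)$, Equation (6) gives

$$\mathbf{CK}-\mathbf I=(\nu-\tilde\nu)(1+c\tilde\theta)\,\mathbf G.$$

The entries of $\mathbf G$ have absolute value at most 1, and $c\le2$. So the entries of $\mathbf{CK}-\mathbf I$ have absolute value at most $2(1+\tilde\theta)|\nu-\tilde\nu|$. By (7), this is at most $\rho$.

With the parameter values (8) and (9) of [1], Theorem 5.2 of that paper assumes

$$|\nu-\tilde\nu|\le\frac{\epsilon^3}{18432\,n\ell^3m\log(48\ell m/\epsilon)}\cdot\frac{(1-1/m)^2}{2\ell\,(1+\theta_{\max})^{\ell+1}},$$

where $\theta_{\max}\ge\tilde\theta$. Because $\eta=\epsilon/(16nm\ln(4em/\epsilon))$, the first factor is at most $\eta/8$. The second is at most $1/((\ell+1)(1+\tilde\theta))$. Together they give (7). ∎
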